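\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{maincontribution}{Main Contribution}
\newtheorem{auxcontribution}{Auxiliary Contribution}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Softmax is $k$-means Assignment for up to $d^{3/2}/\sqrt{\log d}$ Classes:\\ Smoothed Equivalence, Consequences for Confidences,\\ and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many classes a softmax layer can have before it stops behaving like the assignment step of $k$-means. Hess, Duivesteijn and Mocanu connected the two for $c\le d+1$ classes, where $d$ is the dimension of the penultimate layer. We show that, once the features carry some Gaussian noise, the connection reaches much further. For every softmax layer there are $c$ centroids in the same feature space, equidistant to the origin if the layer has no bias, which reproduce its prediction except with probability $O(\rho\,c\sqrt{\log d}/d^{3/2})$. Here $\rho$ compares the size of the features to the size of the noise. Nothing is assumed about the weights, and the same centroids also reproduce the softmax confidences. For all $c\ge 14d$ we prove a lower bound that matches up to a constant factor. Hence, at a fixed noise level and a fixed small error, the required dimension is $\Theta(c^{2/3}\log^{1/3}c)$ instead of $c-1$. We also show that exact agreement on the whole space can fail even for $c\le d+1$, and that on a dataset with a margin it holds in dimension logarithmic in $c$.
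\end{abstract}

\section{Introduction}

A classifier that sends each point to the nearest of a few centroids is easy to reason about: every class is a point, and every decision is a comparison of distances. Neural networks decide differently. They map the input to a feature vector in $\R^d$, compute $c$ affine scores, and apply the softmax function. It is natural to ask whether this last step is a nearest-centroid rule in disguise.

Hess, Duivesteijn and Mocanu \cite[Theorem 1]{hess} state that it is, for bias-free layers with $d\ge c-1$: a common translation moves all weight vectors onto a sphere around the origin, and the translated vectors serve as centroids. Their condition excludes the networks with the most classes, such as language models, whose vocabulary is usually many times larger than their width. A translation has only $d$ degrees of freedom, so their argument cannot go further.

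We allow all choices of centroids and measure how often the two rules disagree. As in smoothed analysis \cite{st}, the weights and the data are arbitrary, but the features are perturbed.

\begin{definition}
Let $\rho\ge1$. A random vector $x\in\R^d$ is \emph{$\rho$-smoothed} if $x=y+\sigma g$, where $\sigma>0$, the vector $g$ is standard Gaussian, and $y$ is independent of $g$ with $\E\|y\|\le(\rho-1)\sigma\sqrt d$.
\end{definition}

For instance, $y$ may be drawn from any finite set of feature vectors. Noise at a tenth of their average length corresponds to $\rho=11$.

\begin{maincontribution}
On $\rho$-smoothed features, every softmax layer agrees with a nearest-centroid rule, with equidistant centroids if there is no bias, except with probability at most a constant times
\[
\min\Bigl\{1,\ \frac{\rho\,c\sqrt{\ln d}}{d^{3/2}}\Bigr\}
\]
(cf.\ Theorem~\ref{thm:upper}). For large $d$ and all $c\ge14d$, $\rho\ge2$, this rate is optimal up to a constant factor, both with and without biases (cf.\ Theorem~\ref{thm:lower}).
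\end{maincontribution}

As in \cite{hess}, the term $k$-means refers to the assignment of points to centroids. We do not claim that the centroids are class means.

\subsection{Auxiliary Contributions}

One might hope to avoid an exceptional set altogether. This is impossible even in the range treated in \cite{hess}, because the linear system that defines the translation need not have a solution.

\begin{auxcontribution}
We give a four-class counterexample to \cite[Theorem 1]{hess} as stated. The theorem holds for affinely independent weights, and it holds in the limit for all other weights (cf.\ Proposition~\ref{prop:few}).
\end{auxcontribution}

A network reports confidences as well as a prediction. These can be read off from the same centroids.

\begin{auxcontribution}
The normalized Gaussian kernel at our centroids matches the softmax probability vector in expected total variation, at the same rate (cf.\ Theorem~\ref{thm:upper}).
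\end{auxcontribution}

Finally, a margin can take the place of the noise.

\begin{auxcontribution}
On $m$ points with relative margin $\mu$, the two rules can be made to agree exactly as soon as $d>(2/\mu)\ln(2m+c^2)$ (cf.\ Proposition~\ref{prop:margin}).
\end{auxcontribution}

\section{Related Work}

The closest work is \cite{hess}, discussed above. In geometric terms, softmax regions form a power diagram \cite{aur}, and the question is how far such a diagram can be from a Voronoi diagram. The exact question is well understood. Ma et al.\ \cite{ma} obtain a Voronoi diagram by tying each bias to the norm of its weight vector. In the bias-free case, exact equidistant centroids correspond to an inscribed polytope with a prescribed normal fan. Manecke and Sanyal \cite{ms} characterize the fans that admit one, and show that this can be tested in polynomial time. Our counterexample is an instance of their reflection criterion. These results do not bound the disagreement when exact centroids fail to exist. We are not aware of an earlier guarantee for arbitrary weights and superlinearly many classes, or of a lower bound in that range.

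If the feature space may be enlarged, the problem disappears. Power diagrams are sections of Voronoi diagrams in one more dimension \cite{ab}, and Bachrach et al.\ \cite{bachrach} reduce inner product search to nearest neighbor search by appending a coordinate. Our centroids use this known lifting. What is new is the estimate of how cheaply one of the \emph{existing} directions can play the part of the extra coordinate, and the proof that no other construction does better.

Other work derives centroid structure from training. Under neural collapse, the last layer approaches a nearest-class-mean rule \cite{papyan}; M\'endez et al.\ \cite{mendez} use this to treat weight vectors as prototypes. Tahmassebpur et al.\ \cite{tah} obtain centroid classifiers from training on heavily corrupted inputs. Our results do not depend on how the weights were obtained.

\subsection{Random Sampling and Noise Sensitivity}

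The upper bound combines two established ideas. The first, from Clarkson and Shor \cite{cs}, is that few objects beat the best member of a random sample. The second is to bound Gaussian noise sensitivity by counting changes along a random circle, as Kane \cite{kane} does for polynomial threshold functions. The lower bound uses Kashin's pair of orthonormal bases \cite{kashin,ball}. It also rests on the fact that a centroid lies in its own cell, which appears as an exact obstruction in \cite[Corollary 2.4]{ms}; we need a version that tolerates errors.

\section{Why Softmax Can Spare a Direction: Relation to $k$-means Assignment}\label{sec:upper}

This section proves the upper bound. Section~\ref{sec:lift} turns any direction that matters little to the classifier into centroids. Section~\ref{sec:stable} finds such a direction, and Section~\ref{sec:many} draws the conclusions.

Throughout, $x\in\R^d$ is the output of the penultimate layer and $d\ge3$. A \emph{layer} consists of $c\ge2$ distinct affine functions $\ell_k(x)=w_k^\top x+b_k$, the logits. For centroids $Z=(z_1,\dots,z_c)$ in $\R^d$ we compare
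\[
F(x)=\argmax_k\ell_k(x)\qquad\text{and}\qquad G_Z(x)=\argmin_k\|x-z_k\|^2 .
\]
Ties go to the smallest index, so the regions of $F$ are disjoint convex sets. The corresponding probability vectors are given by
\[
\pi(x)_k\propto\exp(\ell_k(x))\qquad\text{and}\qquad\pi_Z(x)_k\propto\exp(-\|x-z_k\|^2/2).
\]
If all $b_k$ vanish, we call $Z$ \emph{admissible} when all $\|z_k\|$ are equal. For other layers every $Z$ is admissible. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants, and $\|\cdot\|_{\rm TV}$ is half the $\ell_1$ norm.

\subsection{Centroids from a Spare Direction}\label{sec:lift}

For a unit vector $u$ let $P_u=I-uu^\top$. For large $R$ put
\begin{equation}\label{eq:lift}
z_k=P_uw_k+R_ku,\qquad R_k=\sqrt{R^2-\|P_uw_k\|^2-2b_k}.
\end{equation}

\begin{lemma}\label{lem:lift}
The centroids \eqref{eq:lift} are admissible. For every $x$, we have $\pi_Z(x)\to\pi(P_ux)$ as $R\to\infty$. If the largest logit at $P_ux$ is unique, then $G_Z(x)=F(P_ux)$ for all large $R$.
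\end{lemma}

\begin{proof}
We have $\|z_k\|^2=R^2-2b_k$, which gives admissibility. Up to a term independent of $k$, the score $-\|x-z_k\|^2/2$ equals $\ell_k(P_ux)+(R_k-R)\,u^\top x$, and $R_k-R\to0$.
\end{proof}

This already settles the range considered in \cite{hess}. Part (a) below is the argument given there, with biases added.

\begin{proposition}\label{prop:few}
Let $c\le d+1$.
\begin{enumerate}
\item[(a)] If the $w_k$ are affinely independent, some admissible $Z$ has $G_Z=F$ and $\pi_Z=\pi$.
\item[(b)] Otherwise, there is a sequence of admissible $Z$ along which $\pi_Z\to\pi$ pointwise, and $G_Z(x)=F(x)$ eventually at each $x$ with a unique largest logit.
\item[(c)] For the bias-free layer with weights $e_1,2e_2,-e_1,-2e_2$, no $Z$ has $G_Z=F$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The equations $(w_k-w_1)^\top v=b_1-b_k+(\|w_1\|^2-\|w_k\|^2)/2$ have a solution $v$. For $z_k=w_k+v$, the number $\|z_k\|^2/2+b_k$ is independent of $k$. Hence so is $\ell_k(x)+\|x-z_k\|^2/2$.

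(b) The differences $w_k-w_l$ span at most $c-2<d$ dimensions. Apply Lemma~\ref{lem:lift} with $u$ orthogonal to all of them.

(c) The four regions are cyclically adjacent, and their common walls lie alternately in the hyperplanes $x_1=2x_2$ and $x_1=-2x_2$. Let $Q,Q'$ be the reflections in these hyperplanes. The centroids of adjacent Voronoi cells are mirror images in the common wall. So $G_Z=F$ forces $z_2=Qz_1$ and $z_1=(Q'Q)^2z_1$. The map $(Q'Q)^2$ rotates the first two coordinates by $8\arctan(1/2)\in(0,2\pi)$. These coordinates of $z_1$ therefore vanish. Then $z_2=z_1$, and $G_Z$ never predicts class $2$.
\end{proof}

\subsection{Random Classes and Stable Directions}\label{sec:stable}

Now let $c\ge d$. In general no direction is ignored by all classes, so we look for one that is ignored by a random sample of them. Put $r=\lceil d/2\rceil$ and $q=d-r+1\ge d/2$. For each set $T$ of $r$ classes, fix a $q$-dimensional subspace $U=U(T)$ orthogonal to all $w_k-w_l$ with $k,l\in T$. Choose $T$ uniformly at random, let $v$ be a standard Gaussian vector in $U$, and set $u=v/\|v\|$. These choices are independent of the features and do not involve the biases.

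\begin{lemma}\label{lem:stable}
Let $x=y+g$ with $y$ fixed and $g$ standard Gaussian, and let $A=(c/d)\sqrt{\ln d}$. For every $t>0$,
\[
\Pr[F(x+tv)\ne F(x-tv)]\lesssim At .
\]
\end{lemma}

\begin{proof}
We may assume $t\le1/\sqrt{\ln d}\le1$, since otherwise $At\ge1$. At any point, rank the classes by their logits, with ties broken by index. Let $N_0$ be the number of classes that outrank all of $T$ at $x$. The best rank in a uniform $r$-subset has mean $(c+1)/(r+1)$, and $T$ is independent of $x$. Hence
\begin{equation}\label{eq:sample}
\E N_0=\frac{c-r}{r+1}\le\frac{2c}{d}.
\end{equation}

Let $g_U$ be the projection of $g$ onto $U$ and let $\bar x=x-g_U$. Condition on $T$ and $\bar x$. Then $g_U$ and $v$ are independent standard Gaussian vectors in $U$. The closed curve
\[
x(\phi)=\bar x+\sqrt{1+t^2}\,(g_U\cos\phi+v\sin\phi)
\]
passes through $x\pm tv$ at $\phi=\pm\arctan t$. On $\bar x+U$ the ranking within $T$ is constant; let $k_0$ be its leader. Let $N$ be the number of classes that outrank $k_0$ somewhere on the curve.

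We first compare $N$ with $N_0$. Fix $k\notin T$. Let $p$ be the conditional probability that $k$ outranks $k_0$ at $x$, and $p'$ the conditional probability that it does so somewhere on the curve. We claim that
\begin{equation}\label{eq:pp}
p'\lesssim p\sqrt{\ln d}+1/d .
\end{equation}
If $\ell_k-\ell_{k_0}$ is constant on $\bar x+U$, then $p'=p$. Otherwise $k$ outranks $k_0$ on a half-space of $\bar x+U$, at some signed distance $\delta$ from $\bar x$, and $p=\Pr[\mathcal N(0,1)>\delta]$. For $\delta\le0$ we have $p\ge1/2$, and \eqref{eq:pp} holds. Let $\delta>0$. The amplitude of the curve in the normal direction of the half-space is $\sqrt{1+t^2}$ times the length of a planar standard Gaussian vector. Therefore
\[
p'=\exp\Bigl(-\frac{\delta^2}{2(1+t^2)}\Bigr).
\]
If $\delta\ge2\sqrt{\ln d}$, this is at most $1/d$. If not, then $\delta^2t^2\le4$, and $p'\le\exp(2-\delta^2/2)\lesssim(1+\delta)p$ by the usual Gaussian tail estimate. This proves \eqref{eq:pp}. Summing over $k$, taking expectations and using \eqref{eq:sample} gives $\E N\lesssim A$.

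At most $N+1$ classes are predicted on the curve. The curve is an affine image of the unit circle, and the regions of $F$ pull back to disjoint convex subsets of the plane. So two classes never occur in the cyclic pattern $k,l,k,l$, as the two chords would cross. A sequence on $N+1$ symbols without this pattern and without equal neighbors has length at most $2N+1$; this is the Davenport--Schinzel bound of order two \cite{sa}. Thus the prediction changes at no more than $2N$ angles.

Shifting $\phi$ by an independent uniform angle preserves both $N$ and the law of the curve. Consequently, the arc $[-\arctan t,\arctan t]$ contains a change with probability at most $\E[2N]\arctan(t)/\pi\lesssim At$.
\end{proof}

The step from $x$ to $P_ux$ also goes along $v$, but its length depends on $v$ and $x$. The next lemma handles this dependence at the cost of a constant factor.

\begin{lemma}\label{lem:project}
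Let $x$ be $\rho$-smoothed. Except with probability $O(\rho\,c\sqrt{\ln d}/d^{3/2})$ over $x$ and $u$, the class $F(x)$ has the unique largest logit at $P_ux$.
\end{lemma}

\begin{proof}
By rescaling $x$ and the weights we may take $\sigma=1$. Condition on $y$. Almost surely $k=F(x)$ has the unique largest logit at $x$, and we define the seminorm
\[
\|\xi\|_x=\max_{l\ne k}\frac{|(w_k-w_l)^\top\xi|}{\ell_k(x)-\ell_l(x)} .
\]
If $\|\xi\|_x<1$, then $k$ has the unique largest logit at $x\pm\xi$. If $\|\xi\|_x>1$, then one of these two points lies outside the region of $k$, and convexity of the regions gives $F(x+\xi)\ne F(x-\xi)$. By Lemma~\ref{lem:stable}, $\Pr[\|v\|_x>\lambda]\lesssim A/\lambda$ for all $\lambda>0$.

Let $M=(\E[\|v\|_x^4\mid x,T])^{1/4}$. The $L^4$ norm of a seminorm of a centered Gaussian vector is at most an absolute constant times its median \cite[Section 3.1]{lt}. So, given $x$ and $T$, we have $\|v\|_x\gtrsim M$ with probability at least $1/2$. It follows that
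\begin{equation}\label{eq:weak}
\Pr[M>\lambda]\lesssim A/\lambda\qquad\text{for all }\lambda>0.
\end{equation}

Since $x-P_ux=(u^\top x)u$, the conclusion of the lemma can fail only if $|u^\top x|\,\|u\|_x\ge1$. Given $x$ and $T$, the length $\|v\|$ is independent of $u$, and $\E\|v\|^4=q(q+2)$. By the Cauchy--Schwarz inequality,
\[
\E\bigl[(u^\top x)^2\|u\|_x^2\bigm|x,T\bigr]
=\frac{\E[(v^\top x)^2\|v\|_x^2\mid x,T]}{q(q+2)}
\le\frac{\sqrt3\,\|x\|^2M^2}{q^2}.
\]
Except with probability $\exp(-d/2)$ we have $\|g\|\le2\sqrt d$, and then the right side is at most $(DM)^2$ with $D=3(\|y\|+2\sqrt d)/d$. By Markov's inequality and \eqref{eq:weak}, the failure probability is at most
\[
\exp(-d/2)+\E\min\{1,(DM)^2\}
=\exp(-d/2)+\int_0^12\lambda\Pr[DM>\lambda]\,d\lambda\lesssim AD .
\]
Averaging over $y$ finishes the proof, because $\E D\le6\rho/\sqrt d$.
\end{proof}

\subsection{Softmax and Clustering with Many Classes}\label{sec:many}

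\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every layer with $c$ classes on $\R^d$ and every $\rho$-smoothed $x$, there are centroids $z_1,\dots,z_c\in\R^d$, equidistant to the origin if the layer has no bias, such that
\[
\Pr[G_Z(x)\ne F(x)]+\E\|\pi_Z(x)-\pi(x)\|_{\rm TV}\le C\,\frac{\rho\,c\sqrt{\ln d}}{d^{3/2}} .
\]
For $c\le d+1$, the left side can be made arbitrarily small.
\end{theorem}

\begin{proof}
The last claim follows from Proposition~\ref{prop:few} and dominated convergence. Let $c>d+1$.

Add independent standard Gumbel variables $\Gamma_k$ to the biases, and let $F^\Gamma$ be the resulting classifier. At each fixed point $x$, the class $F^\Gamma(x)$ has law $\pi(x)$ \cite{yellott}. Using the same $\Gamma$ at two points couples their laws, so
\[
\|\pi(P_ux)-\pi(x)\|_{\rm TV}\le\Pr\nolimits_\Gamma[F^\Gamma(P_ux)\ne F^\Gamma(x)] .
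\]
The law of $u$ does not involve the biases, so Lemma~\ref{lem:project} applies to $F^\Gamma$ for almost every $\Gamma$. Hence the bound of that lemma also holds for $\E_{x,u}\|\pi(P_ux)-\pi(x)\|_{\rm TV}$.

Add this quantity to the failure probability of Lemma~\ref{lem:project} for $F$ itself, and fix a value of $u$ for which the sum is at most its mean. Take the centroids \eqref{eq:lift}. By Lemma~\ref{lem:lift} and dominated convergence, the claimed bound holds for all large $R$.
\end{proof}

Algorithm~\ref{alg} summarizes the construction. It requires no training, and only the choice of $R$ depends on the data. The centroids typically lie far from the features, so the theorem concerns the normalized Gaussian kernel. It makes no claim about the unnormalized Gauss-confidence of \cite{hess}.

\begin{algorithm}[t]
\caption{Centroids for a softmax layer with $c\ge d$ classes}\label{alg}
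\begin{algorithmic}[1]
\Function{SpareDirection}{$w_1,\dots,w_c,\ b_1,\dots,b_c,\ R$}
\State $T\gets$ a uniformly random set of $\lceil d/2\rceil$ classes
\State $u\gets$ a uniformly random unit vector in $U(T)$
\State \Return $z_k=P_uw_k+\sqrt{R^2-\|P_uw_k\|^2-2b_k}\;u$ for $k=1,\dots,c$
\EndFunction
\end{algorithmic}
\end{algorithm}

The difficulty in Theorem~\ref{thm:upper} comes from points very close to a decision boundary. Without such points, a union bound suffices and no noise is needed.

\begin{proposition}\label{prop:margin}
Let $x_1,\dots,x_m$ be nonzero and let $\mu>0$. Suppose that
\[
\ell_k(x_i)-\ell_l(x_i)\ge\mu\|x_i\|\,\|w_k-w_l\|\qquad\text{for all $i$ and $l$, where }k=F(x_i).
\]
If $d>(2/\mu)\ln(2m+c^2)$, then some admissible $Z$ has $G_Z(x_i)=F(x_i)$ for all $i$.
\end{proposition}

\begin{proof}
For $u$ uniform on the unit sphere of $\R^d$ and $\xi\ne0$, we have $\Pr[|u^\top\xi|\ge\sqrt\mu\|\xi\|]\le2\exp(-d\mu/2)$ \cite[Lecture 2]{ball}. So some $u$ avoids this event for all $x_i$ and all nonzero $w_k-w_l$ with $k<l$. For $w_k\ne w_l$, replacing $x_i$ by $P_ux_i$ then changes $\ell_k-\ell_l$ by less than $\mu\|x_i\|\,\|w_k-w_l\|$. For distinct classes with $w_k=w_l$, the difference $\ell_k-\ell_l$ is a nonzero constant. Hence $F(x_i)$ has the unique largest logit at $P_ux_i$, and Lemma~\ref{lem:lift} applies.
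\end{proof}

\section{Thin Classes and the Limits of Centroid Based Classification}\label{sec:lower}

We now show that no choice of centroids improves on Theorem~\ref{thm:upper}. The idea is that a thin class confines its centroid to a narrow wedge. We build thin classes in so many directions that their centroids cannot be close together, and add reference classes that force them to be close together. Section~\ref{sec:hard} gives the construction. Section~\ref{sec:probes} turns a small error into inequalities on the centroids, and Section~\ref{sec:optimal} shows that these inequalities have no solution.

Fix $S\ge1$ and an integer $n$ larger than a suitable absolute constant, and put $a=S\sqrt n$. We write vectors of $\R^{n+1}$ as $x=(x^0,x')$ with $x'\in\R^n$. The following notion lets us treat arbitrary and equidistant centroids at once.

\begin{definition}
A \emph{centroid rule} is a classifier $G(x)=\argmax_k\psi_k(x)$ on $\R^{n+1}$, with $\psi_k(x)=z_k^\top x+\beta_k$ and ties broken by index, for which there are real numbers $\zeta_k$ satisfying
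\begin{equation}\label{eq:rule}
(z_l-z_k)^\top z_k+(\beta_l-\beta_k)\zeta_k\le0
\quad\text{and}\quad
|\zeta_k-\zeta_l|\le\frac{|\beta_k-\beta_l|}{a^2}
\qquad\text{for all }k,l.
\end{equation}
\end{definition}

Every $G_Z$ on $\R^{n+1}$ is a centroid rule: take $\beta_k=-\|z_k\|^2/2$ and $\zeta_k=1$, so that the first expression equals $-\|z_l-z_k\|^2/2$. If instead the vectors $(\beta_k/a,z_k)\in\R^{n+2}$ have equal norms, then \eqref{eq:rule} holds with $\zeta_k=\beta_k/a^2$ by the Cauchy--Schwarz inequality.

\subsection{The Hard Classifier}\label{sec:hard}

By Kashin's theorem \cite{kashin} (see \cite[Lecture 4]{ball}), there is an absolute constant $\kappa\in(0,1]$ such that $\R^n$ has two orthonormal bases $B_1,B_2$ with
\begin{equation}\label{eq:kashin}
\sum_{e\in B_1\sqcup B_2}|e^\top z|\ge\kappa\sqrt n\,\|z\|\qquad\text{for all }z\in\R^n.
\end{equation}
Let $\omega=1/\sqrt{\ln n}$, define $s_0$ by $\Pr[\mathcal N(0,1)>s_0]=1/n$, and put $s=S-1+s_0$. For large $n$ we have $1/\omega\le s_0\le2/\omega$. Let $\gamma\in(0,1/3]$ be a small absolute constant, to be fixed in Lemma~\ref{lem:core}. Until it is fixed, no implied constant depends on $\gamma$. Given $c\ge14(n+1)$, set
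\[
h=\gamma\min\Bigl\{\omega,\frac S{\sqrt n}\Bigr\},\qquad
L=\min\Bigl\{\Bigl\lfloor\frac\omega h\Bigr\rfloor,\Bigl\lfloor\frac{c-2n-2}{4n}\Bigr\rfloor\Bigr\}.
\]
Then $L\ge3$, and
\begin{equation}\label{eq:mass}
1\ge\frac{Lh}\omega\gtrsim\min\Bigl\{1,\frac{ch}{n\omega}\Bigr\}\ge\gamma\min\Bigl\{1,\frac{Sc\sqrt{\ln n}}{n^{3/2}}\Bigr\}.
\end{equation}

\paragraph{The classes.}
On the $x^0$-axis let $I_1=(-\gamma,0)$ and $I_2=(0,\gamma)$. Cut each of $(-2\gamma,-\gamma)$ and $(\gamma,2\gamma)$ into $n$ \emph{reference intervals} of length $\gamma/n$. Outside finitely many hyperplanes, define a classifier $F_\infty$ as follows.
\begin{itemize}
\item If $x^0$ lies in a reference interval $J$, the class is $J$. If $|x^0|>2\gamma$, the class is the nearest reference interval.
\item If $x^0\in I_i$, let $\theta\in\pm B_i$ maximize $\theta^\top x'$. If $\theta^\top x'<s$, the class is $(i,0)$. Otherwise it is $(i,\theta,j)$ with $j=\min\{L,\lceil(\theta^\top x'-s)/h\rceil\}$.
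\end{itemize}
There are $2n+2+4nL\le c$ classes.

This classifier is a limit of layers. Give each class the logit $K\sum_\nu(x^0-\nu)$, where $\nu$ runs over those of the $2n+1$ cut points inside $(-2\gamma,2\gamma)$ that lie to the left of its interval. For a class $(i,\theta,j)$, add the term
\[
\sum_{m=0}^{j-1}(\theta^\top x'-s-mh).
\]
As $K\to\infty$, the first part selects the correct interval. Over $0\le j\le L$, the added term is largest when it includes exactly the positive summands. That largest value is zero for $\theta^\top x'\le s$ and strictly increasing in $\theta^\top x'$ beyond $s$. So the predictions $F_K$ of this layer satisfy $F_K(x)=F_\infty(x)$ for all large $K$, at almost every $x$. To have exactly $c$ classes, add distinct proper convex combinations of two of the logits. These classes are predicted only on a null set.

\paragraph{The features.}
Choose $B\in\{B_1,B_2\}$ uniformly, choose independent uniform signs $\epsilon_e$, and let
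\[
X=\Bigl(0,\ (S-1)\sum_{e\in B}\epsilon_e\,e\Bigr)+g,
\]
where $g$ is an independent standard Gaussian vector in $\R^{n+1}$. For the sake of the bias-free case we study $\lambda X$, for any fixed $\lambda$ with $|1/\lambda-1|\le1/a$.

Given $B$, the coordinates of $\lambda X'$ in the basis $B$ are independent, with a common symmetric law $\chi$. For $t\in[s-\omega,s+2\omega]$ we have $|t/\lambda-t|\le(s_0+3)/\sqrt n\le\omega$, so $t/\lambda-(S-1)$ is within $3\omega$ of $s_0$. Since $s_0\omega\le2$, a shift of $3\omega$ changes the Gaussian density and tail at $s_0$ by bounded factors. The density at $s_0$ is at least $s_0/n$. Therefore:
\begin{itemize}
\item[(D1)] the density of $\chi$ is $\gtrsim1/(n\omega)$ on $\pm[s-\omega,s+2\omega]$;
\item[(D2)] $\chi$ has mass $O(1/n)$ outside $(-s+\omega,s-\omega)$.
\end{itemize}
Let $\chi^\circ$ be $\chi$ conditioned on the interval in (D2). The law $\chi$ has second moment $\gtrsim S^2$ and fourth moment $\lesssim S^4$. By (D2) and the Cauchy--Schwarz inequality, so does $\chi^\circ$.

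\subsection{Probes and the Position of a Centroid}\label{sec:probes}

A \emph{probe} is a random point whose coordinates, namely $x^0$ and the coordinates of $x'$ in one of the two bases, are independent. Each coordinate is either uniform on an interval or has law $\chi^\circ$. Put $t_j=s+(j-\frac12)h$. We use three kinds of probes, in which $\theta\in\pm B_i$, $1\le j\le L$, and all coordinates not mentioned have law $\chi^\circ$.
\begin{itemize}
\item The \emph{cell probe} $(i,\theta,j)$ uses $B_i$. Here $x^0$ is uniform on $I_i$, and $\theta^\top x'$ is uniform on the interval of length $h$ centered at $t_j$. Its class under $F_\infty$ is $(i,\theta,j)$.
\item The \emph{slab probe} $J$ uses $B_1$. Here $x^0$ is uniform on the reference interval $J$. Its class is $J$.
\item The \emph{twin probe} $(J,i,\theta,j)$ uses $B_i$. Here $x^0$ is uniform on $J$, and $\theta^\top x'$ is uniform on the interval of length $\omega$ centered at $t_j$. Its class is $J$.
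\end{itemize}
Write a probe as $p+\eta$, where the \emph{center} $p$ is its mean. Its \emph{scale} $\Lambda$ is the matrix, diagonal in the probe's coordinates, whose entry is the interval length for a uniform coordinate and $S$ for any other coordinate.

For any vector $\Delta$, the variable $\Delta^\top\eta$ is symmetric, with second moment $\gtrsim\|\Lambda\Delta\|^2$ and fourth moment $\lesssim\|\Lambda\Delta\|^4$. By the Paley--Zygmund inequality, there is an absolute constant $\alpha\in(0,1)$ with
\[
\Pr\bigl[\Delta^\top\eta\le-\alpha\|\Lambda\Delta\|\bigr]\ge\alpha .
\]
Fix a centroid rule $G$. Call a probe \emph{good} if $G$ differs from $F_\infty$ on it with probability less than $\alpha$, and \emph{bad} otherwise. For a good probe of class $k$ and $\Delta=z_k-z_l$, the event above contains a point at which $G$ predicts $k$. Hence
\begin{equation}\label{eq:probe}
\psi_k(p)-\psi_l(p)\ge\alpha\|\Lambda(z_k-z_l)\|\qquad\text{for all }l.
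\end{equation}
Moreover, two different classes $k,l$ with good probes have $z_k\ne z_l$. Otherwise $\psi_k-\psi_l$ would be constant, and one of the two would never be predicted.

\begin{lemma}\label{lem:thin}
Consider three good probes of three different classes, with the same coordinates and the same scale $\Lambda$. Suppose that their centers are $p-\delta e$, $p$ and $p+\delta e$, where $e$ is a unit vector along a coordinate axis and $\Lambda e=\delta e$. Let $k$ be the middle class and $\xi=z_k-\zeta_kp$. Then
\[
|e^\top\xi|\le\delta\bigl(|\zeta_k|+\alpha^{-1}\|\Lambda^{-1}P_e\xi\|\bigr).
\]
\end{lemma}

\begin{proof}
Let $l$ be the class at $p+\delta e$, let $\Delta=z_l-z_k$, and let $m=\psi_k(p)-\psi_l(p)$. Inequality \eqref{eq:probe} at $p$ and at $p+\delta e$ gives
\[
0<\alpha\|\Lambda\Delta\|\le m\le\delta\,e^\top\Delta .
\]
The first condition in \eqref{eq:rule} reads $\Delta^\top\xi\le m\zeta_k$. Therefore
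\[
(e^\top\Delta)(e^\top\xi)\le m|\zeta_k|+\|\Lambda\Delta\|\,\|\Lambda^{-1}P_e\xi\|
\le\delta\,(e^\top\Delta)\bigl(|\zeta_k|+\alpha^{-1}\|\Lambda^{-1}P_e\xi\|\bigr).
\]
Divide by $e^\top\Delta$, and repeat the argument with $-e$ in place of $e$.
\end{proof}

\subsection{Optimality of the Rate}\label{sec:optimal}

\begin{lemma}\label{lem:core}
If $\gamma$ is a sufficiently small absolute constant, then every centroid rule $G$ and every $\lambda$ with $|1/\lambda-1|\le1/a$ satisfy
\[
\varepsilon:=\Pr[G(\lambda X)\ne F_\infty(\lambda X)]\gtrsim\gamma Lh/\omega .
\]
\end{lemma}

\begin{proof}
Put $\varepsilon'=\varepsilon\omega/(\gamma Lh)$. We derive a contradiction from the assumption that $\varepsilon'$ is below a small absolute constant.

\emph{Step 1: most probes are good.}
The density of $\lambda X^0$ is $\gtrsim1$ on $[-2\gamma,2\gamma]$. By (D2), up to $n$ independent samples from $\chi$ all lie in $(-s+\omega,s-\omega)$ with probability $\gtrsim1$. Combine this with (D1). On the support of a probe, the density of $\lambda X$, given that $B$ is the basis of the probe, is at least a constant times the density of the probe multiplied by
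\[
\frac{\gamma h}{n\omega}\ \text{ (cell)},\qquad\frac\gamma n\ \text{ (slab)},\qquad\frac\gamma{n^2}\ \text{ (twin)}.
\]
Consider the family of $4nL$ cell probes, the family of $2n$ slab probes, and, for each fixed $j$, the family of $8n^2$ twin probes. Within a family, probes with the same basis have disjoint supports up to null sets. Each bad probe has error at least $\alpha$, and $Lh\le\omega$. So the fraction of bad probes in each family is $O(\varepsilon')$.

Choose $j$ uniformly from $\{2,\dots,L-1\}$. Independently, choose a negative reference interval $J_-$ and a positive one $J_+$, each uniformly among the $n-2$ that have a reference interval on both sides. Call $e\in B_i$ \emph{usable} if, for both $\theta=e$ and $\theta=-e$, the cell probes $(i,\theta,j-1)$, $(i,\theta,j)$, $(i,\theta,j+1)$ and the twin probes $(J_\pm,i,\theta,j)$ are good.

The expected number of unusable vectors is $O(\varepsilon'n)$. The probability that a slab probe at $J_\pm$ or at one of their neighbors is bad is $O(\varepsilon')$. If $\varepsilon'$ is small enough, we can therefore fix $j,J_-,J_+$ so that these six slab probes are good and at most $\kappa^2n/8$ vectors are unusable. Since $\sum_e(e^\top z)^2=2\|z\|^2$, the unusable vectors contribute at most $\kappa\sqrt n\|z\|/2$ to \eqref{eq:kashin}. Hence
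\begin{equation}\label{eq:usable}
\max_{e\text{ usable}}|e^\top z|\ge\frac{\kappa\|z\|}{4\sqrt n}\qquad\text{for all }z\in\R^n .
\end{equation}

\emph{Step 2: the two reference centroids.}
We use the subscript $\pm$ for the class $J_\pm$, and write $p^0_\pm$ for the midpoint of $J_\pm$. Let $t=t_j$. Then $t\ge1/\omega$ and, since $n$ is large, $2t\le a$. Define
\[
H=\max\bigl\{|\zeta_+|,\ |\zeta_-|,\ \omega\|z'_+\|/\sqrt n,\ \omega\|z'_-\|/\sqrt n\bigr\}.
\]
We will show that $H\lesssim\gamma H$. Lemma~\ref{lem:thin}, applied to the slab probes with $\delta=\gamma/n$, gives
\begin{equation}\label{eq:ref}
|z^0_\pm|\le2\gamma|\zeta_\pm|+\frac\gamma n\Bigl(|\zeta_\pm|+\frac{\|z'_\pm\|}{\alpha S}\Bigr)\lesssim\gamma H,
\end{equation}
where we used $\omega\sqrt n\ge1$.

\emph{Step 3: centroids of thin classes are close to the reference centroids.}
Let $e\in B_i$ be usable, let $\theta\in\{e,-e\}$, and let $k=(i,\theta,j)$. The cell probe of $k$ has center $p=(p^0,t\theta)$ with $|p^0|=\gamma/2$. Its two twins have centers $p_\pm=(p^0_\pm,t\theta)$. Add \eqref{eq:probe} at $p_\pm$ to \eqref{eq:probe} at $p$. Since $\omega\le S$, we obtain
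\[
(z^0_\pm-z^0_k)(p^0_\pm-p^0)\ge\alpha\omega\|z'_\pm-z'_k\|\ge0 .
\]
As $p^0_-<p^0<p^0_+$, this shows $z^0_-\le z^0_k\le z^0_+$. Using \eqref{eq:ref} and then the same inequality again, we find
\begin{equation}\label{eq:close}
|z^0_k|\lesssim\gamma H,\qquad\|z_k-z_\pm\|\lesssim\gamma H/\omega .
\end{equation}
The function $\psi_k-\psi_\pm$ vanishes somewhere on the segment from $p$ to $p_\pm$, whose points have norm at most $2t$. So $|\beta_k-\beta_\pm|\le2t\|z_k-z_\pm\|$. The second condition in \eqref{eq:rule} now gives
\begin{equation}\label{eq:zeta}
t\,|\zeta_k-\zeta_\pm|\le\frac{2t^2}{a^2}\|z_k-z_\pm\|\lesssim\gamma H/\omega .
\end{equation}
In particular, $|\zeta_k|\lesssim H$ and $\|z'_k\|\lesssim\sqrt n\,H/\omega$.

\emph{Step 4: the contradiction.}
Apply Lemma~\ref{lem:thin} to the cell probes at levels $j-1,j,j+1$, in direction $\theta$ and with $\delta=h$. This gives
\[
|\theta^\top z'_k-t\zeta_k|
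\lesssim h\Bigl(|\zeta_k|+\frac{|z^0_k-\zeta_kp^0|}\gamma+\frac{\|z'_k\|}S\Bigr)
\lesssim hH+\frac{h\sqrt n}S\cdot\frac H\omega
\lesssim\frac{\gamma H}\omega .
\]
By \eqref{eq:close} and \eqref{eq:zeta}, also $|\theta^\top z'_\pm-t\zeta_\pm|\lesssim\gamma H/\omega$. This holds for both $\theta=e$ and $\theta=-e$. Hence
\[
|e^\top z'_\pm|+t|\zeta_\pm|\lesssim\gamma H/\omega\qquad\text{for every usable }e.
\]
Together with \eqref{eq:usable} and $t\ge1/\omega$, this yields $H\le C'\gamma H$ for an absolute constant $C'$. Fix $\gamma<1/C'$. Then $H=0$, and \eqref{eq:ref} shows that $z_+=z_-=0$. But the classes $J_+$ and $J_-$ both have good probes, so $z_+\ne z_-$.
\end{proof}

\begin{theorem}\label{thm:lower}
There are absolute constants $\varepsilon_0>0$ and $d_0$ such that the following holds for all $d\ge d_0$ and $c\ge14d$. Let
\[
\varepsilon^*=\varepsilon_0\min\Bigl\{1,\frac{\rho\,c\sqrt{\ln d}}{d^{3/2}}\Bigr\}.
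\]
\begin{enumerate}
\item[(a)] For every $\rho\ge1$, there are a layer with $c$ classes on $\R^d$ and a $\rho$-smoothed $x$ such that $\Pr[G_Z(x)\ne F(x)]\ge\varepsilon^*$ for all centroids $Z$. For $\rho=1$, the vector $x$ is standard Gaussian.
\item[(b)] For every $\rho\ge2$, there are a bias-free layer with $c$ classes on $\R^d$ and a $\rho$-smoothed $x$ such that $\Pr[G_Z(x)\ne F(x)]\ge\varepsilon^*$ for all centroids $Z$ equidistant to the origin.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $n=d-1$, $S=\rho$ and $x=X$. The noiseless part has norm $(S-1)\sqrt n$, so $x$ is $\rho$-smoothed. Every $G_Z$ is a centroid rule. By Lemma~\ref{lem:core} with $\lambda=1$ and by \eqref{eq:mass}, it differs from $F_\infty$ with probability at least $2\varepsilon^*$, for a suitable $\varepsilon_0$. Take $F=F_K$, with $K$ so large that $\Pr[F_K(X)\ne F_\infty(X)]\le\varepsilon^*$. This choice does not depend on $Z$.

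(b) Take $n=d-2$, $S=\rho/2$ and $x=(\tau,X)$, where $\tau\sim\mathcal N(a,1)$ is independent of $X$. The noiseless part has norm at most $(2S-1)\sqrt n$, so $x$ is $\rho$-smoothed. If $F_K$ has weights $w_k$ and biases $b_k$, let $F$ be the bias-free layer with weights $(b_k/a,w_k)$. For $\tau>0$ we have $F(\tau,X)=F_K(aX/\tau)$.

Write equidistant centroids as $(\beta_k/a,z_k)$, and let $G$ be the associated centroid rule. The nearest centroid is the one with the largest inner product, so $G_Z(\tau,X)=G(aX/\tau)$ for $\tau>0$. With probability more than $1/2$ we have $|\tau-a|\le1$, and for each such $\tau$, Lemma~\ref{lem:core} applies with $\lambda=a/\tau$. Thus, for a suitable $\varepsilon_0$,
\[
\Pr\bigl[|\tau-a|\le1,\ G_Z(x)\ne F_\infty(aX/\tau)\bigr]\ge2\varepsilon^* .
\]
It remains to take $K$ so large that $\Pr[|\tau-a|\le1,\ F_K(aX/\tau)\ne F_\infty(aX/\tau)]\le\varepsilon^*$.
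\end{proof}

The equidistance in part (b), which is the requirement of \cite{hess}, is essential. Without it, the centroids $z_k=\lambda w_k$ with $\lambda\downarrow0$ approximate any bias-free layer. Theorem~\ref{thm:lower} also shows that Theorem~\ref{thm:upper} needs an assumption on the features: with $\rho=\sqrt d$, already $14d$ classes force a constant disagreement.

\section{Conclusions}

On smoothed features, the link between softmax and $k$-means assignment extends polynomially beyond $d+1$ classes. For large $d$, $c\ge14d$ and $\rho\ge2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the worst-case disagreement between a layer and its best admissible centroids is
\[
\Theta\Bigl(\min\Bigl\{1,\frac{\rho\,c\sqrt{\ln d}}{d^{3/2}}\Bigr\}\Bigr).
\]
For fixed $\rho\ge2$ and $d\to\infty$, it tends to zero if and only if $c=o(d^{3/2}/\sqrt{\ln d})$. Equivalently, a fixed small disagreement requires dimension $\Theta(c^{2/3}\ln^{1/3}c)$. The optimal order is attained by sampling classes, choosing a direction that they ignore, and lifting the weights along it.

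For $c\le d+1$ the disagreement can be made arbitrarily small, although exact centroids need not exist (cf.\ Proposition~\ref{prop:few}). In the remaining range $d+2\le c<14d$, our upper bound is $O(\rho\sqrt{(\ln d)/d})$, and we have not determined the exact rate.

\end{document}
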